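\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bias}{bias}

\begin{document}

\title{Heterogeneous Endogenous Effects without Sparsity:\\ Unbiased Estimation and Its Limits under a Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Peng (2019) gives each of the $n$ members of a network her own effect on her neighbors, and estimates these effects from one cross-section by assuming that fewer than $\sqrt n$ are nonzero. This paper asks when sparsity can be dropped. Suppose that the covariate is Gaussian and randomly assigned, that its coefficient has a known sign, and that feedback is a contraction. I give a closed-form estimator that is exactly unbiased for all $n$ effects, for arbitrary errors and on any network in which everyone has a follower. If the errors are centered normal and the first-stage $R^2$ stays uniformly above one half, its covariance matrix is at most a constant times the diagonal matrix of inverse degrees. This is the order of the Cram\'er--Rao bound at zero influence. I prove a converse on every sequence of bounded-degree undirected networks whose adjacency matrices have nullity $o(n)$. Near the model with no influence and i.i.d.\ normal errors, average influence is root-$n$ estimable if and only if the signal-to-noise ratio exceeds one or the number of leaders is $O(\sqrt n)$.

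\medskip\noindent{\bf key words:} network, endogenous effects, sparsity, unbiased estimation, special regressor, minimax lower bound
\end{abstract}

\section{Introduction}

Many questions about social influence concern averages. A program designer may want to know how much a typical villager sways her neighbors, or whether teachers sway theirs more than shopkeepers do. The heterogeneous endogenous effects model of Peng (2019) gives these questions a meaning. It is a spatial autoregression (SAR) in which individual $j$ affects each of her neighbors at her own rate $\eta_j$.

The model has more coefficients than observations. Peng therefore assumes that only $o(\sqrt n/\log n)$ individuals are leaders, with $\eta_j\neq0$, and estimates the model by a two-stage LASSO. An extension lets everyone else share one common rate. As Peng observes, sparsity forces the average influence $\bar\eta=n^{-1}\sum_j\eta_j$ to vanish. Can influence still be measured when everyone has some, each at her own rate? If this is not always possible, how much sparsity is needed?

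I study both questions for a randomly assigned Gaussian covariate. The obstacle is feedback. A change in $j$'s covariate reaches her followers and then echoes through the network, so their response is $\eta_j$ times a multiplier that depends on the whole vector $\eta$. There is one multiplier for each individual, and regression averages the $\eta_j$ with these unknown weights.

My first result removes the multipliers exactly. Because $j$ affects all her followers at the same rate, raising her covariate by one has the same effect on everyone else as raising each follower's covariate by $\eta_j$. Hence $\eta_j$ is a ratio of two slopes in one scalar equation, and inverse density weighting estimates that ratio without bias from a single observation. When feedback is bounded and the instrument is strong, any linear combination of the $n$ estimates is as precise, up to a constant, as if their errors were independent. With centered normal errors, ``strong'' means that the followers' total covariate explains uniformly more than half of the variance of their total outcome. No rank condition or degree bound is needed. In particular, the result covers complete networks and leaders with identical neighbors.

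My second result shows that one half cannot be lowered. On bounded-degree undirected networks with small nullity, a signal-to-noise ratio below one rules out root-$n$ estimation of $\bar\eta$ as soon as the number of leaders may grow faster than $\sqrt n$. This holds even if all effects are tiny, the coefficient on the covariate is known, and the errors are normal with nearly scalar covariance. Thus $\sqrt n$, which up to a logarithm is the sparsity level in Peng's de-biasing argument, is also a boundary for all estimators of average influence.

\subsection{Literature Review}

\textbf{SARs}:\\
A common endogenous effect can be estimated by instruments or likelihood (Kelejian and Prucha, 1998; Lee, 2004), and Hayes and Levin (2024) give minimax lower bounds for it. Work on individual-specific effects usually restricts them or adds data. Peng (2019) uses sparsity. Wu, Lan, Zou and Tsai (2022) make influence a parametric function of attributes. Aquaro, Bailey and Pesaran (2021) use long panels. Li and Lunde (2026) allow nonparametric receiver-specific coefficients in one snapshot, but their target is the mean outcome.

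The closest identification results are those of Masten (2018), who also writes structural coefficients as ratios of reduced-form ones. He identifies distributions of random endogenous effects from many independent systems. I am not aware of an earlier unbiased estimator of unrestricted individual effects from a single network, or of a characterization of when their average is root-$n$ estimable. Unbiased estimators from network experiments, such as that of Hu, Li and Wager (2022), target reduced-form effects, which include the multipliers.

\medskip\noindent\textbf{Inverse weighting}:\\
The integral identity behind my estimator is the special regressor device of Lewbel (2000). Khan and Tamer (2010) show that the rate of such estimators depends on the tails of the regressor relative to those of the error. The new steps here are the reduction of the simultaneous system to that form and the covariance bound on arbitrary networks. Andrews and Armstrong (2017) use a known first-stage sign to obtain an unbiased instrumental variables estimator. Theirs needs normal reduced-form errors with known covariance, and it has infinite variance.

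\medskip\noindent\textbf{Lower bounds}:\\
I use the duality between two-prior lower bounds and the bias--variance tradeoff, together with complex analysis, as developed by Polyanskiy and Wu (2019) following Donoho and Liu (1991). The new step is to construct, inside a given network, a path to infinite influence along which the reduced form stays bounded. An eigenvalue count is borrowed from L\"uck (1994).

\medskip
Section 2 sets out the model and Section 3 the assumptions. Section 4 presents the estimators, Section 5 the converse, and Section 6 concludes. All proofs are in the appendix.

\section{Model}

The researcher observes an $n\times n$ matrix $M$, covariates $X=(x_1,\dots,x_n)'$ and outcomes $D=(d_1,\dots,d_n)'$. In Peng's notation $M\circ v=M\diag(v)$, they satisfy
\begin{equation}\label{model}
D=(M\circ D)\eta+X\beta+\epsilon .
\end{equation}
Both $M$ and $\eta$ are nonrandom. The matrix $M$ has a zero diagonal and no zero column, and it may be weighted and directed. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_j$ for the $j$th coordinate vector.

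Column $m_j$ of $M$ lists the followers of $j$. Put
\[
k_j=|m_j|^2,\qquad u_j=m_j/\sqrt{k_j},\qquad a_j=\sqrt{k_j}\,\eta_j .
\]
For an adjacency matrix, $k_j$ is the number of followers. The matrix $A=M\circ\eta$ has columns $a_ju_j$, and
\[
D=G(X\beta+\epsilon),\qquad G=(I-A)^{-1}.
\]
Finally, define
\[
y_j=u_j'D,\qquad z_j=u_j'X,\qquad B_j=\beta\,u_j'Gu_j .
\]
On an undirected network, $y_j$ and $z_j$ are the spatial lag $(MD)_j$ and its usual instrument $(MX)_j$, rescaled. I call the population regression of $y_j$ on $z_j$ the \emph{first stage}. Under Assumption \ref{a1} below its slope is $B_j$. I write $R_j^2$ for its $R^2$.

\section{Assumptions}

\begin{assumption}[Gaussian design]\label{a1}
$X\sim N(0,I_n)$ is independent of $\epsilon$, and $\beta>0$.
\end{assumption}

This describes an experiment with a continuous treatment. The value of $\beta$ need not be known, and a known negative sign is handled by replacing $X$ with $-X$. The errors may contain other characteristics, group effects and correlated shocks. As in Peng's main model, $X$ has no contextual effect.

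\begin{assumption}[Bounded feedback]\label{a2}
$I-A$ is invertible, and for a constant $K\ge1$,
\[
\|A\|\le K,\qquad \beta\|G\|\le K,\qquad \min_jB_j\ge 1/K .
\]
\end{assumption}

Every individual may be influential, but $|\eta_j|\le K/\sqrt{k_j}$. My setting and Peng's are therefore not nested. Peng allows a fixed design and a few strong leaders with very many followers.

\begin{proposition}[Influence as a ratio of slopes]\label{p1}
Under Assumptions \ref{a1} and \ref{a2},
\begin{equation}\label{rf}
y_j=B_j(z_j+\xi_j),\qquad \xi_j=a_jx_j+r_j ,
\end{equation}
where, given $\epsilon$, the variables $x_j,z_j,r_j$ are independent and normal, and the first two are standard normal.
\end{proposition}

The slopes of $y_j$ on $x_j$ and $z_j$ are $B_ja_j$ and $B_j$. The ratio of the pooled slopes is $\sum_jB_ja_j/\sum_jB_j$, whose weights depend on $\eta$. In an isolated pair, for instance, $B_1=B_2=\beta/(1-\eta_1\eta_2)$.

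\begin{assumption}[Instrument strength $\theta$]\label{a3}
$\max_j\E\exp(\theta\xi_j^2/2)\le K$, where $\theta>0$.
\end{assumption}

Call $\epsilon$ \emph{sub-Gaussian with proxy $\sigma^2$} if $\E e^{v'\epsilon}\le e^{\sigma^2|v|^2/2}$ for all $v\in\R^n$.

\begin{proposition}[Primitive conditions]\label{p2}
Let Assumption \ref{a1} hold. If $\|A\|\le\rho<1$, then Assumption \ref{a2} holds. Given Assumption \ref{a2}, Assumption \ref{a3} holds for every $\theta<r/(1-r)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\epsilon$ is centered normal, with any covariance, and $\min_jR_j^2\ge r$, where $0<r<1$;
\item[(ii)] $\epsilon$ is sub-Gaussian with proxy $\sigma^2>0$, $\|A\|\le\rho<1$, and $r=(1-\rho^2)\beta^2/(\beta^2+\sigma^2)$.
\end{itemize}
In each statement the required size of $K$ depends only on $\rho,\beta,r,\theta$.
\end{proposition}

The critical strength will be $\theta=1$, which corresponds to $R^2=1/2$. The last assumption is used only for the converse.

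\begin{assumption}[Network]\label{a4}
$M=M_n$ is the adjacency matrix of an undirected graph with degrees between $1$ and a constant $\Delta$. Either $\dim\ker M_n=o(n)$, or the fraction of individuals of degree one stays bounded away from zero.
\end{assumption}

Examples are disjoint cliques of bounded size, cycles and square grids. Regular graphs of fixed degree with $o(n)$ cycles of each fixed length also qualify, since for degree at least two their limiting spectral law has no atom (McKay, 1981).

\section{Estimators and Asymptotics}

\subsection{An Unbiased Estimator}

Fix a smooth distribution function $\Psi$ of a symmetric law on $[-1,1]$, and let $\phi$ be the standard normal density. Constants below may depend on $\Psi$.

\medskip\noindent{\bf Unbiased Influence Estimator:}
\begin{equation}\label{est}
\hat\eta_j=\frac{x_j}{\sqrt{k_j}}\cdot\frac{\Psi(y_j)-\Psi(z_j)}{\phi(z_j)},\qquad j=1,\dots,n .
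\end{equation}
It uses data on $j$ and her followers only.

\begin{theorem}\label{t1}
\leavevmode
\begin{itemize}
\item[(a)] Under Assumptions \ref{a1} and \ref{a2}, $\E[\hat\eta\mid\epsilon]=\eta$.
\item[(b)] If Assumption \ref{a3} also holds with $\theta>1$, there is a constant $C$, depending only on $K$ and $\theta$, such that
\[
\E\,(w'\hat\eta-w'\eta)^2\le C\sum_{j=1}^n\frac{w_j^2}{k_j}\qquad\text{for all }w\in\R^n .
\]
\item[(c)] Let Assumption \ref{a1} hold and $\epsilon\sim N(0,\sigma^2I)$, with $\beta,\sigma$ known. Any estimator that is unbiased for $w'\eta$ near $\eta=0$ has variance at least $(2+\beta^2/\sigma^2)^{-1}\sum_jw_j^2/k_j$ at $\eta=0$.
\end{itemize}
\end{theorem}

The bounds in (b) and (c) have the same order for every network and every $w$. A single $\hat\eta_j$ is noisy, so the theorem does not select leaders. Its use is in aggregation. For an adjacency matrix, the mean influence of any prespecified group of $m$ people is estimated with error $O(m^{-1/2})$. A comparison between two occupations therefore needs no model of how influence varies within or outside them.

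\subsection{Two Extensions}

\textbf{Strong feedback.} Proposition \ref{p2}(ii) gives $\theta>1$ only when $\rho<1/\sqrt2$. With bounded degrees, a local reweighting of \eqref{est} handles every $\rho<1$, provided the covariate is strong enough.

\begin{proposition}\label{p3}
Let $M$ be the adjacency matrix of an undirected graph with degrees between $1$ and $\Delta$. Let Assumption \ref{a1} hold, let $\|A\|\le\rho<1$, and let $\epsilon$ be sub-Gaussian with proxy $\sigma^2<(1-\rho^2)\beta^2$. Then there is an estimator, tuned by $\rho$ and $\sigma/\beta$, that satisfies the conclusions of Theorem \ref{t1}(a) and (b), with $C$ depending only on $\Delta,\rho,\beta,\sigma$.
\end{proposition}

\noindent\textbf{Weak instruments.} When $\theta\le1$, I trim. Let $\chi_L(z)=\Psi(L+1-|z|)$, which is one for $|z|\le L$ and zero for $|z|\ge L+2$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold with $\theta\le1$. Let $\min_jk_j\ge1$, $n\ge3$ and $L^2=2\log n/(1+\theta)$. Then, with $C$ depending only on $K$ and $\theta$,
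\[
\E\Big|\frac1n\sum_j\chi_L(z_j)\hat\eta_j-\bar\eta\Big|\le n^{-\theta/(1+\theta)}e^{C\sqrt{\log n}} .
\]
\end{theorem}

With centered normal errors and $\min_jR_j^2\ge r$, where $0<r\le1/2$, every rate $n^{-r'}$ with $r'<r$ is thus attainable without sparsity.

\section{When Sparsity Is Necessary}

Fix known $\beta,\sigma>0$ and $0<\delta<\min(1/\Delta,\sigma^2)$, and let $s_n\le n$. Let $\mathcal P_n$ be the class of models \eqref{model} on the given network $M_n$ that satisfy Assumption \ref{a1} and
\[
\max_j|\eta_j|\le\delta,\qquad \#\{j:\eta_j\ne0\}\le s_n,\qquad \epsilon\sim N(0,\Sigma),\qquad \|\Sigma-\sigma^2I\|\le\delta .
\]
Let $\mathcal R_n=\inf_T\sup_{\mathcal P_n}\E|T-\bar\eta|$, where $T$ ranges over all estimators. Let $\mathcal R_n^0$ be the same quantity for the subclass with $\Sigma=\sigma^2I$.

\begin{theorem}\label{t3}
Let Assumption \ref{a4} hold, let $\beta<\sigma$, and let $s_n/\sqrt n\to\infty$.
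\begin{itemize}
\item[(a)] There are $c,\omega>0$ such that $\mathcal R_n\ge c\,n^{-1/2}(s_n/\sqrt n)^{\omega}$ for all large $n$.
\item[(b)] If the network also has $o(n)$ cycles of each fixed odd length, then $\sqrt n\,\mathcal R_n^0\to\infty$.
\end{itemize}
\end{theorem}

Without sparsity, part (a) gives a polynomial loss. Part (b) shows that on locally bipartite networks the root-$n$ rate fails even when the errors are i.i.d.\ with a known law.

For any $r<1/2$, one can choose $\beta<\sigma$ and $\delta$ so that every model in $\mathcal P_n$ has $\min_jR_j^2\ge r$. So the threshold one half behind Theorem \ref{t1}(b) cannot be lowered on any of these networks, by any estimator.

\begin{corollary}\label{c1}
Let Assumption \ref{a4} hold and fix $\beta,\sigma>0$. For all sufficiently small $\delta>0$,
\[
\mathcal R_n=O(n^{-1/2})\quad\Longleftrightarrow\quad \beta>\sigma\ \text{ or }\ s_n=O(\sqrt n).
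\]
\end{corollary}

When $s_n=O(\sqrt n)$, the rate is attained by reporting zero. With $\beta\le\sigma$, then, average influence is root-$n$ estimable only when it is already known to be $O(n^{-1/2})$.

The threshold has a simple source. In a suitable submodel, the expectation of any finite-variance statistic extends to a bounded analytic function of $\eta$ on each region where $(\beta/\sigma)\|G-I\|$ stays uniformly below one. If $\beta<\sigma$, such a region contains complex vectors along which one individual's influence tends to infinity. Total influence is unbounded there, so no such expectation can match it.

\section{Conclusions}

Under a Gaussian design and bounded feedback, all $n$ effects in Peng's model can be estimated without bias from one cross-section. A strong instrument then gives every weighted average a variance of the Cram\'er--Rao order. On the networks of Assumption \ref{a4}, and near zero influence, the only alternative route to root-$n$ estimation of the average is sparsity at the level $\sqrt n$.

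Several questions remain. The exponents in Theorems \ref{t2} and \ref{t3} are not shown to match. For feedback of a fixed size $\rho$, Proposition \ref{p3} and Corollary \ref{c1} leave open the range $(1-\rho^2)\beta^2\le\sigma^2<\beta^2$. I have not derived limit distributions or treated discrete designs.

\appendix
\section{Proofs for Sections 3 and 4}

\begin{proof}[Proof of Proposition \ref{p1}]
From $G=I+GA$ we get $Ge_j=e_j+a_jGu_j$. The zero diagonal of $M$ gives $u_j'e_j=0$, so $\beta u_j'Ge_j=a_jB_j$. Hence
\[
\beta G'u_j=B_j(u_j+a_je_j+\tilde u_j),
\]
with $\tilde u_j$ orthogonal to the orthonormal pair $u_j,e_j$. Take $r_j=\tilde u_j'X+u_j'G\epsilon/B_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $\|A\|\le\rho<1$, $g=G'u_j$ and $b=u_j'g=B_j/\beta$. Then $\|G\|\le1/(1-\rho)$ and $u_j=g-A'g$. It follows that $b\ge(1-\rho)|g|^2\ge(1-\rho)/(1+\rho)^2$, which gives Assumption \ref{a2}. The squared distance from $g$ to the line through $u_j$ is $|g|^2-b^2\le|g-u_j|^2\le\rho^2|g|^2$. Therefore
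\begin{equation}\label{angle}
|g|^2/b^2\le1/(1-\rho^2).
\end{equation}

In case (i), $\xi_j$ is centered normal with variance $(1-R_j^2)/R_j^2$. In case (ii), $\xi_j=(g/b-u_j)'X+g'\epsilon/(\beta b)$ is sub-Gaussian with proxy $(1+\sigma^2/\beta^2)|g|^2/b^2-1$. In both cases the proxy is at most $(1-r)/r$. For an independent standard normal $Z$,
\[
\E e^{\theta\xi_j^2/2}=\E e^{\sqrt\theta Z\xi_j}\le\{1-\theta(1-r)/r\}^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(a)]
Let $U$ have distribution function $\Psi$, independently of everything else. For $B>0$,
\[
\Psi(B(z+\xi))-\Psi(z)=\E_U\big[1\{z\ge U/B-\xi\}-1\{z\ge U\}\big].
\]
The integral over $z$ of its absolute value is at most $|\xi|+1+1/B$. Since $\E U=0$,
\begin{equation}\label{lewbel}
\int\{\Psi(B(z+\xi))-\Psi(z)\}\,dz=\xi .
\end{equation}
Integrating out $z_j$ first and using Proposition \ref{p1} gives $\E[\sqrt{k_j}\hat\eta_j\mid\epsilon]=\E[x_j\xi_j\mid\epsilon]=a_j$.
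\end{proof}

The variance bounds use two standard inequalities. Let $f,f_1,\dots,f_n$ be $C^1$ functions of $X\sim N(0,I)$ that are square integrable together with their gradients. Then
\begin{gather}
\Var f\le\E|\nabla f|^2,\label{poinc}\\
\E\Big(\sum_j(x_jf_j-\partial_jf_j)\Big)^2\le\sum_j\E\big(f_j^2+|\nabla f_j|^2\big).\label{div}
\end{gather}
The first is the Gaussian Poincar\'e inequality. The second is the $L^2$ bound for the Gaussian divergence (Nualart, 2006, Proposition 1.3.1).

For $1\le L\le\infty$, with $\chi_\infty=1$, define
\[
F(y,z)=\chi_L(z)\frac{\Psi(y)-\Psi(z)}{\phi(z)},\qquad
V_L=\int_{|z|\le L+2}(1+z^2)^2e^{z^2/2-\theta(|z|-K)_+^2/2}\,dz .
\]

\begin{lemma}\label{l1}
Let Assumptions \ref{a1}--\ref{a3} hold and $V_L<\infty$. Put $\pi_j=\E[\chi_L(U/B_j-\xi_j)\mid\epsilon]$. Then, with $C$ depending only on $K$,
\[
\E\Big(\sum_jc_j\{x_jF(y_j,z_j)-a_j\pi_j\}\Big)^2\le CV_L|c|^2\qquad\text{for all }c\in\R^n .
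\]
\end{lemma}

\begin{proof}
The function $F$ and its partial derivatives of order at most two are bounded by $C(1+z^2)e^{z^2/2}$ and vanish for $|z|>L+2$. They also vanish at $(y_j,z_j)$ when $|z_j|>|\xi_j|+K$, because then $y_j$ and $z_j$ both exceed $1$ or are both below $-1$. Now $z_j$ is independent of $\xi_j$, and $\mathbb P(|\xi_j|\ge t)\le Ke^{-\theta t^2/2}$ for $t\ge0$. So $F$ and each of these derivatives, evaluated at $(y_j,z_j)$, has second moment at most $CV_L$. In particular, \eqref{poinc} and \eqref{div} apply below conditionally on almost every $\epsilon$.

Regard $f_j=F(y_j,z_j)$ as a function of $X$. Then
\[
\nabla f_j=\beta F_yG'u_j+F_zu_j,\qquad \partial_jf_j=a_jB_jF_y(y_j,z_j).
\]
Integrating out $z_j$ shows that $\E[B_jF_y(y_j,z_j)\mid\epsilon]=\pi_j$. Split the sum in the lemma as
\[
\sum_jc_j(x_jf_j-\partial_jf_j)+\sum_jc_ja_j\{B_jF_y(y_j,z_j)-\pi_j\}.
\]
By \eqref{div}, the first part has second moment at most $CV_L|c|^2$. The second part has conditional mean zero. Since $a_ju_j$ is the $j$th column of $A$, its gradient is
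\[
\beta G'Ap+Aq,\qquad p_j=c_jB_jF_{yy}(y_j,z_j),\quad q_j=c_jB_jF_{yz}(y_j,z_j).
\]
Assumption \ref{a2} gives $B_j\le K$ and bounds the norm of this gradient by $K^2|p|+K|q|$. Inequality \eqref{poinc} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(b) and (c)]
Put $c_j=w_j/\sqrt{k_j}$, so that $w'\eta=c'a$. If $\theta>1$, then $V_\infty<\infty$. Lemma \ref{l1} with $L=\infty$ has $\pi_j=1$ and gives (b).

For (c), the log-likelihood is $\log|\det(I-A)|-|(I-A)D-\beta X|^2/(2\sigma^2)$, up to a term free of $a$. The score for $a_j$ at zero is $S_j=(\beta x_j+\epsilon_j)u_j'\epsilon/\sigma^2$. Write $u_{lj}=e_l'u_j$. The formula for normal fourth moments gives
\[
\E S_jS_l=(1+\beta^2/\sigma^2)1\{j=l\}+u_{jl}u_{lj}.
\]
By Cauchy--Schwarz, $\sum_{j,l}c_jc_lu_{jl}u_{lj}\le\sum_{j,l}c_j^2u_{lj}^2=|c|^2$. Hence $\E(c'S)^2\le(2+\beta^2/\sigma^2)|c|^2$. The normal likelihood ratio is differentiable in $L^2$ at zero, so an unbiased $T$ of finite variance has $\operatorname{Cov}(T,c'S)=|c|^2$. Another application of Cauchy--Schwarz gives (c).
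\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Choose $\tau\in(0,1)$ and an integer $h\ge1$ with $\tau^2+\rho^{2h}+\sigma^2/\beta^2<1-\rho^2$. Let $\mathcal N_j$ be the graph ball of radius $h$ around $j$. Let $Z_j$ be the projection of $X$ on the space of vectors supported in $\mathcal N_j$ and orthogonal to $u_j$. This space contains $e_j$. Let $W_j$ be the density ratio of $N(0,\tau^2I)$ to $N(0,I)$ on this space, evaluated at $Z_j$. The estimator is $\tau^{-2}W_j\hat\eta_j$.

Under the law reweighted by $W_j$, and given $\epsilon$, the variables $x_j,z_j,r_j$ remain independent, with $z_j\sim N(0,1)$ and $x_j\sim N(0,\tau^2)$. So \eqref{lewbel} gives conditional unbiasedness.

With $g=G'u_j$ we have $g=\sum_{k<h}(A')^ku_j+(A')^hg$. The part of $g$ outside $\mathcal N_j$ therefore has norm at most $\rho^h|g|$. By \eqref{angle}, under the reweighted law $\xi_j$ is sub-Gaussian with proxy at most
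\[
(\tau^2+\rho^{2h}+\sigma^2/\beta^2)/(1-\rho^2)<1 .
\]

Write $\sqrt{k_j}\,\tau^{-2}W_j\hat\eta_j=\Phi_j(y_j,X_{\mathcal N_j})$. Any polynomial in $Z_j$ times $W_j$ is bounded. Hence the squared gradient of $\Phi_j$ in its own arguments is at most
\[
CW_j(1+z_j^2)^2e^{z_j^2}\,1\{|z_j|\le|\xi_j|+K\}.
\]
Its expectation is bounded, by the first paragraph of the proof of Lemma \ref{l1} applied under the reweighted law with some $\theta>1$. The gradient of $\sum_jc_j\Phi_j$ in $X$ is $\beta G'\sum_jc_j(\partial_y\Phi_j)u_j$ plus a sum of vectors supported in the sets $\mathcal N_j$. Each coordinate lies in boundedly many of these sets, so the expected squared norm is at most $C|c|^2$. Apply \eqref{poinc} given $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $\theta\le1$ and $L\ge1$ we have $V_L\le e^{(1-\theta)L^2/2+CL}$. Also $0\le\pi_j\le1$ and
\[
\E(1-\pi_j)\le\mathbb P(|\xi_j|>L-K)\le e^{-\theta L^2/2+CL}.
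\]
Use Lemma \ref{l1} with $c_j=1/(n\sqrt{k_j})$, and recall that $|a_j|\le K$. The risk is at most
\[
e^{CL}\big\{n^{-1/2}e^{(1-\theta)L^2/4}+e^{-\theta L^2/2}\big\}.
\]
Both terms in braces equal $n^{-\theta/(1+\theta)}$.
\end{proof}

\section{Proofs for Section 5}

Until the proof of Corollary \ref{c1}, the hypotheses of Theorem \ref{t3} hold. Put $\kappa=\beta^2/\sigma^2<1$ and fix $\lambda\in(\kappa,1)$. A prime denotes transposition, also for complex matrices, and a star denotes the conjugate transpose.

\subsection{A path to infinite influence}

\begin{lemma}\label{l2}
For every $\gamma>0$ there are $K_0\ge1$ and $c_0>0$ such that, for large $n$, at least $c_0n$ individuals $j$ satisfy
\begin{equation}\label{good}
|v_j|\le K_0|Mv|+\gamma|v|\qquad\text{for all }v\in\C^n .
\end{equation}
\end{lemma}

\begin{proof}
If $j$ is the only neighbor of $l$, then $v_j=(Mv)_l$. Each $j$ serves at most $\Delta$ such $l$. This settles the second case of Assumption \ref{a4}.

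In the first case, let $P$ be the spectral projection of $M$ on $(-1/K_0,1/K_0)$. Then $|v_j|\le K_0|Mv|+|Pe_j||v|$. The product of the nonzero eigenvalues of $M$ is a nonzero integer, and each has modulus at most $\Delta$. So at most $n\log\Delta/\log K_0$ of them lie in this interval. For large $K_0$ and $n$ it follows that $\sum_j|Pe_j|^2=\operatorname{rank}P\le\gamma^2n/2$. Hence $|Pe_j|\le\gamma$ for at least half of the individuals.
\end{proof}

Put $\mu=1-\lambda$, $\gamma=\mu/32$ and $t=K_0/\gamma$. For an individual $j$ satisfying \eqref{good}, define
\[
t_l=\Big(t-\frac{\operatorname{dist}(j,l)}{8\Delta}\Big)_+,\qquad S=\{l:t_l>0\}.
\]
Choose complex numbers $\varsigma_l$ of modulus one such that $\varsigma_l+\bar\varsigma_m=0$ for adjacent $l,m\in S$. For part (a) of Theorem \ref{t3} I take every $\varsigma_l$ equal to the imaginary unit $\mathrm i$. For part (b), $S$ will be bipartite, and I take $\varsigma_l=\pm1$ according to the side, with $\varsigma_j=1$.

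Let $\eta^1=(\varsigma_lt_l)_l$, and let $\eta(\zeta)$ be $\eta^1$ with its $j$th entry replaced by $\zeta$. The set
\[
\Gamma=\{h\eta^1:0\le h\le1\}\cup\{\eta(\zeta):\zeta\in\C,\ |\zeta|\ge t\}
\]
is connected and contains zero.

\begin{lemma}\label{l3}
For every $\eta\in\Gamma$, the matrix $I-A$ is invertible and
\begin{equation}\label{key}
\tfrac34|G'w|^2+\lambda|(G-I)'w|^2\le|w|^2\qquad\text{for all }w\in\C^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $H=\diag(\eta)$, so that $A'=HM$. It suffices to show that
\[
Q(v):=|v-A'v|^2-\lambda|A'v|^2=|v|^2-2\operatorname{Re}(v^*HMv)+\mu|HMv|^2
\]
is at least $\frac34|v|^2$. This gives invertibility, and then $v=G'w$ gives \eqref{key}.

Let $H_1=\diag(\eta^1)$ and $\Theta=\diag(t_l)$. The $(l,m)$ entries of $H_1M+MH_1^*$ and of $\Theta M-M\Theta$ have modulus $M_{lm}|t_l-t_m|\le M_{lm}/(8\Delta)$. Both matrices therefore have norm at most $1/8$. For $\eta=h\eta^1$ this yields $Q(v)\ge\frac78|v|^2$.

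For $\eta=\eta(\zeta)$ we have $|\zeta-\varsigma_jt|\le2|\zeta|$, so
\[
2\operatorname{Re}(v^*HMv)\le\tfrac18|v|^2+4|v_j||HMv|\le\tfrac18|v|^2+\tfrac\mu2|HMv|^2+\tfrac8\mu|v_j|^2 .
\]
Since $|HMv|\ge|\Theta Mv|$,
\[
Q(v)\ge\tfrac78|v|^2+\tfrac\mu2|\Theta Mv|^2-\tfrac8\mu|v_j|^2 .
\]
The vector $\Theta v/t$ has $j$th entry $v_j$ and norm at most $|v|$. Applying \eqref{good} to it gives
\[
|v_j|\le\gamma\big(|\Theta Mv|+\tfrac18|v|\big)+\gamma|v|\le2\gamma\big(|\Theta Mv|+|v|\big).
\]
Hence $\frac8\mu|v_j|^2\le\frac\mu{16}(|\Theta Mv|^2+|v|^2)$, and $Q(v)\ge\frac34|v|^2$.
\end{proof}

\subsection{Reduction to blocks}

Call the ball of radius $\lceil8\Delta t\rceil$ around such a $j$ a \emph{block}. It contains $S$ and all neighbors of $S$, and its size is bounded. For part (b), discard the blocks that are not bipartite. Each contains an odd cycle of bounded length, so only $o(n)$ are lost.

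A greedy choice leaves a number of disjoint blocks proportional to $n$. There are finitely many rooted isomorphism types, so $N\ge c_1n$ of these blocks have the same type, for some $c_1>0$. Let $N_0$ be their size. The type may depend on $n$, but constants can be chosen uniformly over the finitely many types.

Set $\eta=0$ outside the $N$ copies of $S$. Take the errors independent across blocks, and independent $N(0,\sigma^2)$ outside them. Then $A$ is block diagonal, the blocks yield independent data, and the remaining data are independent of them with a fixed law. Inequality \eqref{key} holds for the matrices of a single block.

Now work in one block. Let $\eta$ range over $\mathcal Q=[-\delta_0,\delta_0]^S$ and put
\[
\Lambda_\eta=\sqrt\kappa\,(G-I),\qquad Y=(D-\beta X)/\sigma=\Lambda_\eta X+G\epsilon/\sigma .
\]
Let $P_\eta$ be the law of $(X,Y)$ when $\epsilon\sim N(0,\Sigma_\eta)$, where
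\[
\Sigma_\eta=\sigma^2(I-A)(I-\Lambda_\eta\Lambda_\eta')(I-A)'\ \text{ for part (a)},\qquad \Sigma_\eta=\sigma^2I\ \text{ for part (b)}.
\]
In both cases $P_0$ is standard normal. Choose $\delta_0\le\delta$ so small that, on $\mathcal Q$, we have $\|\Lambda_\eta\|^2\le\kappa/\lambda$, $\|\Sigma_\eta-\sigma^2I\|\le\delta$, and $\mathcal L_\eta=dP_\eta/dP_0\in L^2(P_0)$. Write $\|\cdot\|_2$ for the norm of $L^2(P_0)$, and define
\[
\ell(\eta)=\sum_{l\in S}\eta_l,\qquad \bias(T)=\sup_{\eta\in\mathcal Q}|\E_\eta T-\ell(\eta)| .
\]

I use the two-constants theorem in the following form. Let a connected open set $\Omega\subset\C^d$ contain a nondegenerate cube $\mathcal Q\subset\R^d$ and a compact set $\mathcal K$. Then there is $\omega\in(0,1)$ such that every bounded holomorphic $f$ on $\Omega$ satisfies
\begin{equation}\label{two}
\sup_{\mathcal K}|f|\le\big(\sup_{\mathcal Q}|f|\big)^\omega\big(\sup_\Omega|f|\big)^{1-\omega}.
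\end{equation}
To obtain this from the one-variable theorem (Ransford, 1995, Section 4.3), apply that theorem in a slit disc, one coordinate at a time. This passes from $\mathcal Q$ to a small complex polydisc. Then apply the three-circles theorem along finitely many chains of balls.

\begin{lemma}\label{l4}
For part (a), there are $c>0$ and $\omega\in(0,1)$ such that every $T\in L^2(P_0)$ satisfies
\[
\bias(T)^\omega(1+\|T\|_2)^{1-\omega}\ge c .
\]
For part (b), every $T\in L^2(P_0)$ has $\bias(T)>0$.
\end{lemma}

\begin{proof}
\emph{Part (a).} Under $P_\eta$, the vectors $X$ and $Y$ are jointly normal with identity covariances and $\E YX'=\Lambda$, where $\Lambda=\Lambda_\eta$. Thus
\[
\E_\eta\, e^{v'X-|v|^2/2}e^{w'Y-|w|^2/2}=e^{w'\Lambda v}.
\]
Let $h_{\mathbf i}$ be the orthonormal Hermite polynomials on $\R^{N_0}$, and put $m_{\mathbf{ij}}(\Lambda)=\E_\eta[h_{\mathbf i}(Y)h_{\mathbf j}(X)]$. Comparing coefficients shows that $m_{\mathbf{ij}}$ vanishes unless the two degrees agree. The entries of degree $k$ form the matrix of $\Lambda^{\otimes k}$ on symmetric tensors, in an orthonormal basis. They are polynomials in $\Lambda$. For every complex $\Lambda$ with $\|\Lambda\|<1$,
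\[
\sum_{\mathbf i,\mathbf j}|m_{\mathbf{ij}}(\Lambda)|^2\le\sum_{k\ge0}\binom{k+N_0-1}{k}\|\Lambda\|^{2k}=(1-\|\Lambda\|^2)^{-N_0}.
\]

Fix $q$ with $\kappa/\lambda<q^2<1$. On the open set of $\eta\in\C^S$ where $I-A$ is invertible and $\|\Lambda_\eta\|<q$, the series
\[
f_T(\eta)=\sum_{\mathbf i,\mathbf j}\E_0[Th_{\mathbf i}(Y)h_{\mathbf j}(X)]\;m_{\mathbf{ij}}(\Lambda_\eta)
\]
converges uniformly. It is holomorphic and bounded by $C\|T\|_2$ there. By Parseval's identity it equals $\E_\eta T$ on $\mathcal Q$. By \eqref{key}, the open set contains $\Gamma$.

So $\zeta\mapsto f_T(\eta(\zeta))$ is bounded and holomorphic on $|\zeta|\ge t$, whereas $\ell(\eta(\zeta))$ is $\zeta$ plus a constant. Moving the contour to infinity gives
\[
\frac1{2\pi\mathrm i}\oint_{|\zeta|=t}(\ell-f_T)(\eta(\zeta))\,\frac{d\zeta}{\zeta^2}=1 .
\]
Hence $|\ell-f_T|\ge t$ somewhere on $\mathcal K=\{\eta(\zeta):|\zeta|=t\}$. Let $\Omega$ be a small bounded connected neighborhood of the union of $\mathcal Q$, $\mathcal K$ and the segment from $0$ to $\eta^1$. On $\Omega$ we have $|\ell-f_T|\le C(1+\|T\|_2)$. Now apply \eqref{two}.

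\emph{Part (b).} Consider the real path in $\Gamma$ formed by the segment and the ray $\{\eta(\zeta):\zeta\ge t\}$. Along it $\det(I-A)$ never vanishes, so it is positive. Define $P_\eta$ and $\mathcal L_\eta$ there as on $\mathcal Q$. By \eqref{key},
\[
\tfrac12GG'+\Lambda_\eta\Lambda_\eta'\preceq\max(2/3,\kappa/\lambda)\,I .
\]
Under $P_\eta$ the vector $Z=\epsilon/\sigma$ is standard normal, and
\begin{align*}
\|\mathcal L_\eta\|_2^2=\E_\eta\mathcal L_\eta&=\det(I-A)\;\E\exp\big\{\tfrac12|\Lambda_\eta X+GZ|^2-\tfrac12|Z|^2\big\}\\
&=2^{-N_0/2}\det(I-A)\,\det\big(I-\tfrac12GG'-\Lambda_\eta\Lambda_\eta'\big)^{-1/2}.
\end{align*}
Since $\det(I-A)$ is affine in $\zeta$, it follows that $\|\mathcal L_{\eta(\zeta)}\|_2=O(\sqrt\zeta)$.

The function $\mathcal L_\eta$ is $\det(I-A)$ times the exponential of a quadratic form in the data whose coefficients are polynomials in $\eta$. At each point of the path, the exponent of $\mathcal L_\eta^2\,dP_0$ is negative definite, because the integral is finite. For nearby complex $\eta$, the functions $|\mathcal L_\eta|$ are therefore dominated by a single element of $L^2(P_0)$. So $\E_0[T\mathcal L_\eta]$ is holomorphic on a connected neighborhood of the path. If it equaled $\ell$ on $\mathcal Q$, it would equal $\ell$ along the ray. This is impossible, since it is $O(\sqrt\zeta)$ there.
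\end{proof}

\subsection{From bias to minimax risk}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $\alpha_n=s_n/(2N_0n)\le1/2$. For a finitely supported signed measure $\nu$ on $\mathcal Q$, let $\|\nu\|_1$ be its total absolute mass, and let $\mathcal L_\nu=\int\mathcal L_\eta\,d\nu$. Define
\[
\tau_n=\sup\Big\{\int\ell\,d\nu:\ \|\nu\|_1/\alpha_n+\sqrt n\,\|\mathcal L_\nu\|_2\le1\Big\}.
\]

\emph{Step 1: $\tau_n$ is large.} The functional $(\nu/\alpha_n,\sqrt n\mathcal L_\nu)\mapsto\int\ell\,d\nu$ has norm $\tau_n$ on a subspace of $\ell^1(\mathcal Q)\oplus L^2(P_0)$, equipped with the sum norm. Extend it by the Hahn--Banach theorem and evaluate it at point masses. This gives $T_n\in L^2(P_0)$ with
\[
\|T_n\|_2\le\sqrt n\,\tau_n,\qquad \bias(T_n)\le\frac{\tau_n}{\alpha_n}=\sqrt n\,\tau_n\cdot\frac{2N_0\sqrt n}{s_n}.
\]
For part (a), Lemma \ref{l4} yields $1+\sqrt n\,\tau_n\ge c'(s_n/\sqrt n)^\omega$. For part (b), suppose that $\sqrt n\,\tau_n$ is bounded along a subsequence, on which we may take the block type to be fixed. A weak limit point of $T_n$ then has zero bias, contradicting Lemma \ref{l4}. So $\sqrt n\,\tau_n\to\infty$ in both parts. It remains to bound the minimax risk below by a multiple of $\tau_n$.

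\emph{Step 2: two priors.} Take a feasible $\nu$ with $\int\ell\,d\nu\ge\tau_n/2$, and let $\nu_\pm$ be its positive and negative parts. Let $\Pi_\pm$ be $\nu_\pm/2$, completed to a probability measure by mass at $\eta=0$. The resulting mixtures have densities $q_\pm\ge3/4$ with respect to $P_0$, and
\[
q_+-q_-=(\mathcal L_\nu-\E_0\mathcal L_\nu)/2 .
\]
Their $\chi^2$ divergence is therefore at most $1/(3n)$. Draw the parameters of the $N\le n$ blocks independently from $\Pi_+$, or independently from $\Pi_-$. The two laws of the full data have $\chi^2$ divergence at most $e^{1/3}-1$. Their total variation distance is thus below $1/3$.

\emph{Step 3: testing.} Let $\varepsilon_n=c_1\tau_n/16$. The two prior means of $\bar\eta$ differ by at least $4\varepsilon_n$. Its prior variances are $O(1/n)=o(\varepsilon_n^2)$. Under either prior, the number of leaders has mean at most $s_n/4$ and variance $O(s_n)$. So, with probability tending to one, the drawn model belongs to the relevant class and $\bar\eta$ is within $\varepsilon_n$ of its prior mean.

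Suppose an estimator had error below $\varepsilon_n$ with probability at least $3/4$ throughout the class. Comparing it with the midpoint of the two means would give a test whose error probabilities sum to at most $1/2+o(1)$. By Step 2 this sum is at least $2/3$. Hence the minimax risk is at least $\varepsilon_n/4$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
If $s_n=O(\sqrt n)$, the estimator zero has error at most $\delta s_n/n$. If $\beta>\sigma$, apply Proposition \ref{p2}(ii) with $\rho=\Delta\delta$ and proxy $\sigma^2+\delta$. For small $\delta$ it gives $r>1/2$, so Theorem \ref{t1}(b) applies with $w_j=1/n$.

Otherwise $\beta\le\sigma$, and $s_n/\sqrt n\to\infty$ along a subsequence. The class $\mathcal P_n$ contains the class defined with $(\sigma^2+\delta/2,\delta/2)$ in place of $(\sigma^2,\delta)$. Theorem \ref{t3}(a) applies to the smaller class along that subsequence, so $\sqrt n\,\mathcal R_n$ is unbounded.
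\end{proof}

\end{document}
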